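# The Exact Minimax Regret of Multi-Product Pricing with Finite Resource Capacity and Analytic Parametric Demand

Claude

*Autonomous unpublished manuscript*

We study a seller who prices $n$ products over $k$ periods, with capacities proportional to $k$, while learning the parameters of demand. We determine the leading term of the minimax regret. The demand family is assumed real-analytic and identifiable on a compact convex semialgebraic parameter set, with positive outcome probabilities and a unique, interior, strictly curved fluid optimum. The minimax regret is then $(c^*+o(1))\sqrt k$, where $c^*$ is the supremum of the values of explicit Gaussian control problems that do not involve $k$. Uninformative prices and degenerate capacity constraints are allowed.

We use this result to study controls that commit to one price vector after $o(k)$ periods. If the parameters can shift the demand of each product independently, such a control attains $c^*$. In the standard one-product example with an uninformative price, $0.22\le c^*\le0.424$, and commitment raises the constant by at least 14%. For every even $n$, there is an $n$-product model in which commitment multiplies the constant by at least $n/4$.

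*Key words:* network revenue management, demand learning, minimax regret, uninformative prices, diffusion limit, explore-then-commit

## 1. Introduction

In network revenue management (NRM) with demand learning, a seller prices several products that draw on shared, non-replenishable resources. The seller knows the form of the demand function but not its parameters. The *regret* is the gap between the expected revenue and the fluid upper bound of Gallego and van Ryzin (1997). How much regret is unavoidable, and what must a control do to lose no more?

One stream of work has settled the worst-case order of the regret. Besbes and Zeevi (2009), Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) proved lower bounds of order $\sqrt k$. For networks, following Besbes and Zeevi (2012) and Ferreira et al. (2018), Chen, Jasin and Duenyas (2021) obtained $O(\sqrt k)$ for general parametric demand. Their paper is our starting point. Its first control estimates demand once. Its second keeps re-estimating, and has regret $O(\log^2k)$ when demand is well separated. Later results for networks, such as Miao and Wang (2024) and Ao et al. (2026), also concern orders.

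Orders cannot rank the many controls with regret $O(\sqrt k)$. In particular, they do not say whether anything is lost by estimating only once. The question is hardest at an *uninformative price*, where the candidate demand curves cross (Harrison et al. 2012). The lower bound of Broder and Rusmevichientong comes from such a price. Near it, ordinary selling produces information on the same scale as deliberate experiments do.

A second stream seeks exact constants. For bandits with finitely many arms, Kuang and Wager (2024) and Adusumilli (2025) derive diffusion limits in the spirit of Le Cam (1986), and Garivier et al. (2016) show that explore-then-commit is suboptimal. A recent preprint (arXiv:2612.11287) finds sharp constants, attained by explore-then-commit, in a scalar repeated decision problem. To our knowledge, the minimax constant was not known even for the one-product example of Broder and Rusmevichientong.

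**Table 1. Regret guarantees for NRM with a continuum of prices**

| Source | Demand model | Regret |
|---|---|---|
| Ferreira et al. (2018) | Linear | $O(\sqrt k\log k)$, Bayesian |
| Chen et al. (2021) | General parametric | $O(\sqrt k)$ |
| Miao and Wang (2024) | Nonparametric | $\tilde O(n^{3.25}\sqrt k)$ |
| This paper | Analytic parametric (A1–A4) | $(c^*+o(1))\sqrt k$, upper and lower bound |

**Our contributions.**

1. Under assumptions A1–A4 below, the minimax regret divided by $\sqrt k$ converges, and we identify the limit $c^*$ (Theorem 1). The worst case is over the whole parameter set. We impose no condition on the Fisher information at the optimal price, and no strict complementarity or linear independence on the capacity constraints.

2. If demand levels are free parameters, a control that commits after $o(k)$ periods is asymptotically minimax, even with degenerate capacities (Theorem 2).

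3. Without that condition, continued learning can be necessary. Commitment costs at least 14% in the example of Broder and Rusmevichientong (Theorem 3), and a factor of at least $n/4$ in an example with any even number $n$ of products (Theorem 4).

Our formula for $c^*$ is variational. We do not have a closed form, and we make no claim that the optimal control is easy to compute.

## 2. Problem Formulation

**Notation.** A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $|u|_H^2=u'Hu$. The letter $\kappa$ denotes positive constants that depend only on the model and may change between occurrences.

**The model.** There are $n$ products, $m$ resources and $k$ periods. The consumption matrix $A\in\mathbb R_+^{m\times n}$ has nonzero rows $A_i$. The capacity is $kC$, with $C>0$. In period $t$ the seller either posts $p_t$ in a compact box $\mathcal P\subset\mathbb R^n_+$ or closes all products, which we write as $p_t=p^\infty$.

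At most one unit is sold per period. It is a unit of product $j$ with probability $\lambda_j(p_t;\theta)$, where $\lambda(p^\infty;\theta)=0$. Let $D_t\in\{0,1\}^n$ be the sales vector and $S_t=D_1+\dots+D_t$. The unknown $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^q$ with nonempty interior.

**A1.** *$\lambda$ is $C^3$ near $\mathcal P\times\Theta$. On $\mathcal P\times\Theta$, each $\lambda_j>0$ and $\sum_j\lambda_j<1$.*

**A2.** *There are finitely many exploration prices $\tilde p^{(i)}\in\mathcal P$ with $|\theta-\vartheta|\le\kappa\sum_i|\lambda(\tilde p^{(i)};\theta)-\lambda(\tilde p^{(i)};\vartheta)|$ for all $\theta,\vartheta\in\Theta$.*

**A3.** *For every $\theta\in\Theta$ there are $p^*$ in the interior of $\mathcal P$ and $\mu\ge0$ with the following properties. Put $x^*=\lambda(p^*;\theta)$, $s=C-Ax^*$ and $z=A'\mu$.*

- *We have $s\ge0$ and $\mu's=0$, and the Jacobian $J=\partial_p\lambda(p^*;\theta)$ is invertible.*
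- *The margin $(p-z)'\lambda(p;\theta)$ has $p^*$ as its unique maximizer on $\mathcal P$, with a positive value and a negative definite Hessian $-H$.*

**A4.** *$\lambda$ is real-analytic near $\mathcal P\times\Theta$, and $\Theta$ is semialgebraic (for example, a box or a ball).*

A2 is the usual identifiability condition. A3 holds if demand is smoothly invertible, revenue is strongly concave on a convex set of demand rates, and the optimum is interior with a positive margin. Linear, exponential and logit families are analytic. We use A4 only to replace an upper limit by a limit.

**Admissible controls.** A control $\pi$ chooses $p_t$ from past observations, possibly at random. It is *admissible* if $AS_k\le kC$ almost surely.

**The deterministic formulation and performance metric.** Let $r^*(\theta)=p^{*\prime}x^*$. Define the margin loss
$$g(p;\theta)=(p^*-z)'x^*-(p-z)'\lambda(p;\theta),\qquad g(p^\infty;\theta)=(p^*-z)'x^*.$$
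Then
$$r^*(\theta)-p'\lambda(p;\theta)=g(p;\theta)+\mu'(C-A\lambda(p;\theta)).\tag{1}$$
Hence $p^*(\theta)$ is the unique solution of the fluid problem $\max\{p'\lambda(p;\theta):A\lambda(p;\theta)\le C\}$. The first-order condition determines $z(\theta)$. A *multiplier* is any $\mu\ge0$ with $A'\mu=z$ and $\mu's=0$; it need not be unique. The regret is
$$\rho^\pi(k;\theta)=kr^*(\theta)-\mathbf E\sum_tp_t'D_t=\mathbf E\sum_tg(p_t;\theta)+\mu'(kC-A\,\mathbf ES_k).\tag{2}$$

**Asymptotic setting.** We fix the model and study $\rho^*(k)=\inf_\pi\sup_{\theta\in\Theta}\rho^\pi(k;\theta)$ as $k\to\infty$. The infimum is over admissible controls.

## 3. General Demand Function Family

### 3.1. Tangent problems

Think of $\varepsilon=k^{-1/4}$. Experiments lasting $\sqrt k$ periods locate the parameter to within order $\varepsilon$. A season of selling reveals the demand at the optimal price to within order $\varepsilon^2$. We therefore describe a parameter $\vartheta$ relative to a *center* $\theta$ by the local coordinates
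$$h=\frac{\vartheta-\theta}{\varepsilon},\qquad w=\frac{\lambda(p^*(\theta);\vartheta)-x^*(\theta)}{\varepsilon^2}.\tag{3}$$

A *tangent problem* consists of a *base* $(\theta_0,\bar s,\bar\mu)\in\Theta\times[0,\infty]^m\times[0,\infty]^m$ and finitely many *hypotheses* $(h_j,w_j)\in\mathbb R^q\times\mathbb R^n$. These must be generated by scales $\varepsilon_\nu\to0$, centers $\theta_\nu\in\Theta$ with multipliers $\mu_\nu$, and parameters $\vartheta_{\nu,j}\in\Theta$, in the following sense:

- $\theta_\nu\to\theta_0$, $\ s(\theta_\nu)/\varepsilon_\nu\to\bar s$ and $\mu_\nu/\varepsilon_\nu\to\bar\mu$;
- the local coordinates of $\vartheta_{\nu,j}$ relative to $\theta_\nu$ converge to $(h_j,w_j)$.

Because the center may move, this covers parameters that approach an uninformative price, a degenerate constraint or the boundary of $\Theta$ at any speed.

Evaluate $p^*,z,J,H,g$ at $\theta_0$, and define
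$$G(p)=\partial_\theta\lambda(p;\theta_0),\qquad B_h=\partial_p[G(p)h]\big|_{p=p^*},\qquad b_h=B_h'(p^*-z).$$
Let $\Sigma(p)$ be the covariance matrix of $D_t$ at $(p,\theta_0)$. By (3), every hypothesis satisfies $G(p^*)h=0$.

The decision maker does not know which hypothesis $(h,w)$ is true, and may take two kinds of steps.

| Step | Time used | Cost | Observation |
|---|---|---|---|
| Sale $(u,\Delta)$, with $u\in\mathbb R^n$, $\Delta>0$ | $\Delta$ | $\frac12\Delta\,u'Hu$ | $N(\Delta(w+B_hu),\ \Delta\Sigma(p^*))$ |
| Experiment $(p,\Delta)$, with $p\in\mathcal P\setminus\{p^*\}$, $\Delta>0$ | $0$ | $\Delta g(p)$ | $N(\Delta G(p)h,\ \Delta\Sigma(p))$ |

Let $K$ be the total cost, and let $X=\sum\Delta u$, summed over the sales. Capacity enters through
$$\psi(X)=\begin{cases}-\sum_i\bar\mu_iA_iJX&\text{if }AJX\le\bar s,\\ \infty&\text{otherwise,}\end{cases}$$
with $\infty\cdot0=0$. Since $\bar\mu_i>0$ forces $\bar s_i=0$, the function $\psi$ is nonnegative, closed and convex, and $\psi(0)=0$. The *loss* is
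$$L=K+\psi(X)-b_h'X+F(b_h),\qquad F(b)=\max_u\big\{b'u-\tfrac12|u|_H^2-\psi(u)\big\}.\tag{4}$$

A *strategy* chooses a bounded number of steps from some finite menu, adaptively and possibly at random. It must end with a sale, use total time 1, and have $\psi(X)<\infty$. It therefore has finitely many *paths*, meaning sequences of steps. Jensen's inequality gives $K\ge\frac12|X|_H^2$, so $L\ge0$.

The *risk* of a strategy at $(h,w)$ is its expected loss. The *value* of a tangent problem is the infimum, over strategies, of the largest risk among its hypotheses. Define
$$c^*=\sup\{\text{values of tangent problems}\}.$$

**THEOREM 1 (EXACT MINIMAX REGRET).** *Under A1–A3, $c^*<\infty$ and $\limsup_k\rho^*(k)/\sqrt k=c^*$. Under A1–A4,*
$$\rho^*(k)=(c^*+o(1))\sqrt k.$$

The lower bound comes from the following lemma. All lemmas assume A1–A3, and all proofs are in the Appendix.

**LEMMA 1 (LOWER BOUND).** *If a tangent problem is generated with $\varepsilon_\nu=k_\nu^{-1/4}$, then $\liminf_\nu\rho^*(k_\nu)/\sqrt{k_\nu}$ is at least its value.*

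A control may perturb prices at any scale between $k^{-1/4}$ and 1. We handle all scales together by measuring progress with a clock equal to elapsed time plus incurred cost. We then smooth a value function, following an idea of Krylov (1999).

### 3.2. Tangent Control (TC)

TC first locates the parameter and then runs a strategy for a tangent problem. Each stage ends by correcting its cumulative sales, which is a one-step form of the self-adjustment of Jasin (2014) and Chen et al. (2021).

Suppose that a stage has $k'$ periods, that $N'$ of them remain, and that its sales so far are $S$. For a center $\hat\theta$ and a target $\hat x$, put $y=(k'\hat x-S)/N'$. The *correction price* is the projection onto $\mathcal P$ of
$$p^*(\hat\theta)+J(\hat\theta)^{-1}(y-x^*(\hat\theta)).$$

---

**Tangent Control (TC).** Tuning parameters: $\eta\in(0,1)$ and $R$.

**Stage 1 (Localization).** Use $k_1=\lceil\eta k\rceil$ periods, with $\varepsilon=k_1^{-1/4}$.

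a. Post each exploration price $\lceil\sqrt{k_1}\rceil$ times. Compute a least-squares estimate $\tilde\theta\in\Theta$.

b. Post $\tilde p=p^*(\tilde\theta)$ for $\lfloor k_1/2\rfloor$ periods, and let $\bar D$ be the average sales. Choose the center $\hat\theta\in\Theta$ to minimize $|\hat\theta-\tilde\theta|/\varepsilon+|\lambda(\tilde p;\hat\theta)-\bar D|/\varepsilon^2$.

c. Finish the stage at the correction price for the target $x^*(\hat\theta)$.

**Stage 2 (Tangent strategy).** Use $k_2=k-k_1$ periods, with $\varepsilon=k_2^{-1/4}$ and $N=\lceil k_2^{3/4}\rceil$.

a. Select a base and a strategy from a finite list that depends on $R$ (Section EC.5).

b. For an experiment $(p,\Delta)$, post $p$ for $\lceil\Delta/\varepsilon^2\rceil$ periods. For a sale $(u,\Delta)$, post $p^*(\hat\theta)+\varepsilon u$ for $\lfloor\Delta(k_2-N)\rfloor$ periods.

c. After each step, sum $D_t-\lambda(p_t;\hat\theta)$ over its periods and add an independent uniform vector on $[0,1]^n$. Report the result to the strategy, multiplied by $\varepsilon$ for an experiment and by $\varepsilon^2$ for a sale.

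d. In the last sale, adjust $u$ by $o(1)$ to aim at a feasible target $\hat x$ (Section EC.4). Finish the stage at the correction price for $\hat x$.

In both stages, close permanently once some resource has fewer than $\max_{i,j}A_{ij}$ units left.

---

For the analysis, we let controls ignore capacity and charge them a penalty instead:
$$\tilde\rho=kr^*(\vartheta)-\mathbf E\sum_tp_t'D_t+\kappa_0\,\mathbf E\sum_i(A_iS_k-kC_i)^+.$$
Here $\vartheta$ is the true parameter. For a large constant $\kappa_0$, adding the closing rule gives an admissible control with regret at most $\tilde\rho+\kappa$ (Section EC.1). The quantity $\tilde\rho$ is subadditive over stages, so Lemmas 2 and 4 treat each stage as a season of its own, with length $k$ and $\varepsilon=k^{-1/4}$. Write $\zeta=1+|h|+|w|$ for the local coordinates of $\vartheta$ relative to the center.

**LEMMA 2 (LOCALIZATION).** *Uniformly in $\vartheta\in\Theta$ and large $k$, Stage 1 has $\tilde\rho\le\kappa\sqrt k$, and every moment of $\zeta$ is bounded.*

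Lemmas 1 and 2 imply that $c^*<\infty$.

**LEMMA 3 (BOUNDED STRATEGIES).** *Fix a base and a bounded set $E$ of pairs $(h,w)$ with $|h|\le R$, where $R$ is large. Suppose that every finite subset of $E$ forms a tangent problem with this base. Then some strategy has $K+\psi(X)\le R^8$ on every path, and risk at most $c^*+\kappa/R$ throughout $E$.*

**LEMMA 4 (IMPLEMENTATION).** *Let centers $\theta_k$ and multipliers $\mu_k$ generate a base along a sequence of horizons. Run Stage 2 with a fixed strategy that has $K+\psi(X)\le M$, where $M\ge1$.*

*(i) For all large $k$ and all $\vartheta\in\Theta$, we have $\tilde\rho/\sqrt k\le\kappa M\zeta^4$.*

*(ii) If the local coordinates of $\vartheta_k$ converge to $(h,w)$, then $\tilde\rho/\sqrt k$ converges to the risk at $(h,w)$.*

## 4. Commitment versus Continued Learning

A sequence of controls *commits* if, for some deterministic $n_k=o(k)$, it posts a single price vector throughout the periods $n_k<t\le k-n_k$, apart from the closing rule above. Its behavior in the other periods is unrestricted.

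### 4.1. Free demand levels

We say that *demand levels are free* if $\partial_\theta\lambda(p;\theta)$ has rank $n$ at $p=p^*(\theta)$, for every $\theta\in\Theta$. This holds for linear, exponential and logit models with an unknown intercept for each product.

**THEOREM 2 (OPTIMALITY OF COMMITMENT).** *Suppose that A1–A3 hold and that demand levels are free. Then some committing sequence of admissible controls satisfies $\limsup_k\sup_\theta\rho^\pi(k;\theta)/\sqrt k\le c^*$. Under A4, it therefore attains the minimax constant.*

When levels are unknown, sales are informative only through differences between the prices used. The proof reproduces each such difference by a short experiment at the start of the season, at the same cost.

### 4.2. Uninformative prices

Let $\mathcal P=[3/4,5/4]^n$, $A=(1,\dots,1)$ and $C=1$, so that capacity never binds. The example of Broder and Rusmevichientong (2012), with its parameter shifted by $1/2$, is
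$$\lambda(p;\theta)=1-p/2+\theta(1-p).\tag{5}$$
Let $\Theta$ be a compact subinterval of $(-1/6,1/2)$ with $0$ in its interior. Then A1–A4 hold. The price 1 is uninformative, and it is optimal for $\theta=0$.

After rescaling, the tangent problem is as follows. The seller controls $u_t$, observes $dY_t=hu_t\,dt+dW_t$ for a Brownian motion $W$, and loses $\int_0^1(u_t-h)^2dt$. The seller may also buy Fisher information about $h$ at any time, at $15/16$ per unit. The supremum of the values over finite sets of hypotheses $h\in\mathbb R$ is $4c^*$.

**THEOREM 3 (ONE UNINFORMATIVE PRICE).** *In model (5),*
$$0.22\le c^*\le\frac{97\sqrt2}{324}<0.424.$$
*Every committing sequence has $\liminf_k\sup_\theta\rho^\pi(k;\theta)/\sqrt k\ge\sqrt{15}/8>1.14\,c^*$.*

With several products, the sales of some products can show the seller which experiment is worth running. The gap can then grow with $n$.

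**THEOREM 4 (UNBOUNDED COST OF COMMITMENT).** *For every even $n$, there is a polynomial $n$-product model that satisfies A1–A4 and has $c^*>0$, in which every committing sequence has*
$$\liminf_k\sup_\theta\rho^\pi(k;\theta)/\sqrt k\ge\frac n4\,c^*.$$

## 5. Closing Remarks

Under A1–A4, joint learning and pricing in a network reduces, to first order, to Gaussian control problems. The reduction shows that an early, separate learning phase loses nothing when demand levels are free. When the model pins demand down at some price, it can lose a great deal.

Three questions remain open: the numerical value of $c^*$ in model (5), an efficient algorithm that attains $c^*$, and the extension to controls that close only some of the products.

# Appendix

## EC.1. Preliminary Estimates

**Stability.** Fix $\theta_0\in\Theta$. By the inverse function theorem, revenue is a $C^3$ function $r(x;\theta)$ of the demand rate near $(x^*(\theta_0),\theta_0)$. At that point its gradient is $z$ and its Hessian is $-(J^{-1})'HJ^{-1}$. So $r(\cdot;\theta)$ is uniformly strongly concave on a small ball, for $\theta$ near $\theta_0$.

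Let $x_\theta$ maximize it over the points of the ball with $Ax\le C$. Then $x_{\theta_0}=x^*(\theta_0)$. Adding the first-order inequalities for two parameters shows that $x_\theta$ is Lipschitz. Hence $x_\theta$ is interior to the ball, and $\nabla r(x_\theta;\theta)=A'\mu$ for some complementary $\mu\ge0$.

The margin $(p-A'\mu)'\lambda(p;\theta)$ is $C^2$-close to the margin at $\theta_0$. Its global maximizer is therefore its only critical point near $p^*(\theta_0)$, which is the price that induces $x_\theta$. That price solves the fluid problem, so $x_\theta=x^*(\theta)$.

By compactness, $p^*,x^*,z$ are Lipschitz on $\Theta$, $J$ and $H$ are continuous, and $p^*$ stays away from the boundary of $\mathcal P$. Moreover,
$$\kappa^{-1}|p-p^*|^2\le g(p;\theta)\le\kappa|p-p^*|^2\ \text{ on }\mathcal P,\qquad g(p^\infty;\theta)\ge\kappa^{-1}.\tag{EC.1}$$
The correction price $p$ at a center $\theta$ satisfies
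$$|p-p^*|\le\kappa|y-x^*|,\qquad|\lambda(p;\theta)-y|\le\kappa|y-x^*|^2,\tag{EC.2}$$
because the projection is active only when $|y-x^*|\ge1/\kappa$.

**Expansion of the regret.** Let $\varepsilon=k^{-1/4}$. Evaluate $p^*,z,\mu,g,G,b_h$ at the center $\theta$, and let $\vartheta$ be the true parameter. Put $\delta(p)=\lambda(p;\vartheta)-\lambda(p;\theta)$. Taylor's theorem gives, on $\mathcal P$,
$$\begin{aligned}\delta(p)&=\varepsilon^2w+\varepsilon(G(p)-G(p^*))h+O(\varepsilon^2|h|^2|p-p^*|),\\|\delta(p)|&\le\varepsilon^2|w|+\kappa\varepsilon|h||p-p^*|.\end{aligned}\tag{EC.3}$$
For $f(p)=(p-z)'\lambda(p;\vartheta)$, it follows that
$$f(p^*)-f(p)=g(p)-\varepsilon b_h'(p-p^*)+O\big(\zeta^2(\varepsilon|p-p^*|^2+\varepsilon^2|p-p^*|)\big).\tag{EC.4}$$
At $p^\infty$, the left side is $g(p^\infty)+O(\varepsilon^2\zeta)$. Define
$$K_k=\varepsilon^2\sum_tg(p_t),\qquad X_k=\varepsilon^3\sum_{t:\,p_t\in\mathcal P}(p_t-p^*),$$
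$$\Psi_k=\varepsilon^2\mu'(kC-AS_k),\qquad F_k=\varepsilon^{-2}\big(r^*(\vartheta)-f(p^*)-z'x^*\big).$$
The expected revenue is $\mathbf E[\sum_tf(p_t)+z'S_k]$. Summing (EC.4) and using (EC.1), we obtain for any control
$$\varepsilon^2\Big(kr^*(\vartheta)-\mathbf E\sum_tp_t'D_t\Big)=F_k+\mathbf E[K_k+\Psi_k-b_h'X_k]+O\big(\varepsilon\zeta^2(1+\mathbf EK_k)\big).\tag{EC.5}$$

**Feasible targets.** Suppose that the centers generate a base and that $\psi(u)<\infty$. Consider the polyhedron
$$\{x:\ Ax\le C,\ \ A_ix=C_i\text{ whenever }\bar\mu_i=\infty\}.$$
For large $k$ it contains $x^*$, and $x^*+\varepsilon Ju$ violates its constraints by $o(\varepsilon)$. By Hoffman (1952), the distance to a nonempty polyhedron is at most the largest violation times a constant that depends only on the constraint matrix. The projection $\hat x(u)$ of $x^*+\varepsilon Ju$ onto this polyhedron therefore satisfies
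$$A\hat x(u)\le C,\qquad\frac{\hat x(u)-x^*}\varepsilon\to Ju,\qquad\frac{\mu'(C-A\hat x(u))}{\varepsilon^2}\to\psi(u).\tag{EC.6}$$

**The fluid value.** The number $F_k$ is the maximum of
$$-\varepsilon^{-2}\big[f(p^*)-f(p)+\mu'(C-A\lambda(p;\vartheta))\big]$$
over prices with $A\lambda(p;\vartheta)\le C$. The maximizer is $p^*(\vartheta)=p^*+\varepsilon u_k$, with $|u_k|\le\kappa|h|$. So (EC.4) gives $F_k\le\kappa\zeta^4$.

Now suppose that the centers generate a base and that the local coordinates converge. Since
$$0\le(C-A\lambda(p^*(\vartheta);\vartheta))/\varepsilon=s/\varepsilon-AJu_k+o(1),$$
passing to limit points of $u_k$ gives $\limsup F_k\le F(b_h)$. Conversely, if $\psi(u)<\infty$, the price that induces $\hat x(u)$ under $\vartheta$ is $p^*+\varepsilon u+o(\varepsilon)$. Using it in the maximum, with (EC.6), gives
$$F_k\to F(b_h).\tag{EC.7}$$

**Closing.** Take a control with prices in $\mathcal P$. Suppose that resource $i$ triggers the closing rule with $N$ periods left. The expected revenue lost is at most $\kappa N$. Had selling continued, the further consumption of resource $i$ would have had conditional mean at least $N/\kappa$, by A1. That consumption is at most $(A_iS_k-kC_i)^++\max_{i,j}A_{ij}$. So the regret with closing is at most $\tilde\rho+\kappa$, if $\kappa_0$ is large enough.

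## EC.2. Proof of Lemma 1

Index the sequence by $k$. The risk vectors of strategies form a convex set. By the minimax theorem, it suffices to bound the regret below by the optimal Bayes risk $\mathcal V$ for an arbitrary prior $(\alpha_j)$ on the hypotheses. Discard hypotheses with $\alpha_j=0$.

Take admissible controls, and pass to a subsequence on which $\sum_j\alpha_j\rho^\pi(k;\vartheta_{k,j})/\sqrt k$ converges to its lower limit $\bar\rho$. We may assume that $\bar\rho<\infty$. We show that $\mathcal V\le\bar\rho$.

**Step 1: a common state.** Both problems have a state $y=(t,K,X,\Lambda)$, which starts at zero. In the tangent problem, $\Lambda_j$ is the log-likelihood ratio of $(h_j,w_j)$ against $(0,0)$. In the pricing problem, $t$ is the fraction of periods elapsed, $K$ and $X$ are the running sums defining $K_k$ and $X_k$, and $\Lambda_j$ is the log-likelihood ratio of $\vartheta_{k,j}$ against the center. Let $\mathbf E_0$ denote expectation under these reference laws. Then $W(y)=\sum_j\alpha_je^{\Lambda_j}$ is a martingale under $\mathbf E_0$.

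The *size* $d$ of a step or a period is its increment of $t+K$.

- In a tangent step, the increment of $\Lambda$ is normal, with some covariance $\Gamma$ and means $-\Gamma_{jj}/2$.
- In a period, $d=\varepsilon^4+\varepsilon^2g(p)$ and the increment is $\log(1+\xi_j)$. The $\xi_j$ have mean zero and covariance $\Gamma_{ij}=\delta_i(p)'\Sigma(p)^{-1}\delta_j(p)$, with $\Sigma$ taken at the center. By (EC.1) and (EC.3), $|\xi_j|=O(\sqrt d)$.

Define the *characteristics* $\chi$ to be the triple (increment of $t$, increment of $X$, $\Gamma$), divided by $d$. Add to the tangent problem an idle step that only raises $K$. This does not change $\mathcal V$, because a strategy can skip it. The set $\mathcal C$ of characteristics of tangent steps is bounded, since $|G(p)h_j|^2=O(g(p))$.

The characteristics of a period lie within $o(1)$ of $\mathcal C$, uniformly in the price. By compactness, it is enough to check three cases.

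- If $p\to p^*(\theta_0)$, put $u=(p-p^*(\theta_k))/\varepsilon$. Then $g(p)=(1+o(1))\varepsilon^2|u|_H^2/2$ and $\delta_j(p)=\varepsilon^2(w_j+B_{h_j}u+o(1+|u|))$. So $\chi$ is within $o(1)$ of the characteristics of a sale at $u$, whether or not $u$ stays bounded.
- If $p$ tends to another point of $\mathcal P$, then $\chi$ tends to the characteristics of an experiment there.
- If $p=p^\infty$, then $\chi$ tends to those of the idle step.

**Step 2: comparison up to a stopping time.** For $\sigma>0$, let
$$\psi_\sigma(X)=\min_Y\big\{\psi(Y)+|Y-X|_H^2/(2\sigma)\big\},$$
with minimizer $Y_\sigma(X)$. Both are continuous in $(\sigma,X)$. Also $\psi_\sigma(X)\le|X|_H^2/(2\sigma)$ and $|Y_\sigma(X)|_H\le|X|_H$.

From a state with $t<1$, a strategy can *finish* with one sale that moves $X$ to $Y_{1-t}(X)$. Its loss under hypothesis $j$ is then
$$L_j(t,K,X)=K+\psi_{1-t}(X)-b_{h_j}'Y_{1-t}(X)+F(b_{h_j}).$$
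Put $\Phi(y)=\sum_j\alpha_je^{\Lambda_j}L_j(t,K,X)$. A strategy that finishes from a random state $y$ has Bayes risk $\mathbf E_0\Phi(y)$.

Fix $\sigma\in(0,1)$ and $M\ge1$. Let $\tau$ be the first period after which $t\ge1-\sigma$ or $K\ge M$ in the pricing problem. We claim that
$$\mathcal V\le\liminf_k\mathbf E_0\Phi(y_\tau).\tag{EC.8}$$

Up to $\tau$ and for large $k$, the triple $(t,K,X)$ lies in
$$\mathcal D_0=[0,1-3\sigma/4]\times[0,M+1]\times\{|X|\le\kappa\sqrt M\}.$$
Let $\mathcal D$ be a compact neighborhood of $\mathcal D_0$ on which $t\le1-\sigma/2$. Choose a finite menu of tangent steps, each of size $d_0$, whose characteristics form an $\eta$-net of $\mathcal C$. For states over $\mathcal D$, define
$$v(y)=\min\Big\{\Phi(y),\ \min_Z\mathbf E_0v(y+Z)\Big\}.$$
Here $Z$ ranges over the increments of those menu steps that keep $(t,K,X)$ in $\mathcal D$. Each step raises $t+K$ by $d_0$, so the recursion terminates. The function $v$ is Borel, and $|v|=O(W)$ uniformly in the menu.

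The $L_j$ are uniformly continuous near $\mathcal D$. Shifting a state by at most $r$ therefore changes $\Phi$ by at most $\omega(r)W$, where $\omega(r)\to0$ as $r\to0$. For $|y|\le r$, apply the optimal rule for $v(y)$ starting from zero instead, and then finish. This is a strategy, so $v(y)\ge\mathcal V-2\omega(r)$ for small $r$.

Let $\tilde v$ be the convolution of $v$ with a smooth probability density supported in the ball of radius $r$. For small $r$ and $d_0$, over $\mathcal D_0$,
$$\tilde v(0)\ge\mathcal V-2\omega(r),\qquad\tilde v\le\Phi+\omega(r)W,\qquad\tilde v(y)\le\mathbf E_0\tilde v(y+Z)$$
for every menu step. The last inequality survives convolution because the law of $Z$ does not depend on $y$.

The derivatives of $\tilde v$ up to order three are $O_r(W)$, uniformly in the menu. For a step or a period of size $d$, Taylor's theorem gives
$$\mathbf E_0\tilde v(y+Z)-\tilde v(y)=d\,\mathcal L_\chi\tilde v(y)+O_r(d^{3/2}W(y)).$$
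The second-order operator $\mathcal L_\chi$ is the same in both problems, and its coefficients are affine in $\chi$. For menu steps we conclude that $\mathcal L_\chi\tilde v\ge-O_r(\sqrt{d_0}\,W)$. By Step 1, the conditional drift of $\tilde v$ in a period of size $d$ is then at least
$$-O_r\big(\eta+\sqrt{d_0}+o(1)\big)\,d\,W.$$

The size $d_i$ of period $i$ is known before its demand is observed. Hence
$$\mathbf E_0\sum_{i\le\tau}d_iW(y_{i-1})=\mathbf E_0\Big[W(y_\tau)\sum_{i\le\tau}d_i\Big]\le M+2.$$
Summing the drifts gives
$$\mathcal V\le\mathbf E_0\Phi(y_\tau)+3\omega(r)+O_r\big(\eta+\sqrt{d_0}+o(1)\big).$$
Let $k\to\infty$, then $\eta,d_0\to0$, and then $r\to0$. This proves (EC.8).

**Step 3: the rest of the season.** Draw $j$ from the prior and generate demand under $\vartheta_{k,j}$. By (EC.1), $g(p;\theta_k)\le\kappa g(p;\vartheta_{k,j})+O(\varepsilon^2)$. So (2) shows that $\mathbf EK_k$ is bounded. Then (EC.5) and (EC.7) show that $\mathbf E\Psi_k$ is bounded. Admissibility gives $\Psi_k\ge0$.

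Let $(K_k^\circ,X_k^\circ)$ be the running sums after $\lceil(1-\sigma)k\rceil$ periods. Along a subsequence, $(j,K_k^\circ,X_k^\circ,K_k,X_k,\Psi_k)$ converges in law to some $(j,K^\circ,X^\circ,K,X,\Psi)$.

Expanding $\lambda$ and using (EC.3) gives
$$0\le\varepsilon^3(kC-AS_k)=s(\theta_k)/\varepsilon-AJX_k+o_P(1).$$
The inner product of this vector with $\mu_k/\varepsilon$ is $\Psi_k$. Therefore $\Psi\ge\psi(X)$ almost surely. Since $|X_k|^2\le\kappa K_k$, the integrand in (EC.5) is bounded below, and Fatou's lemma gives
$$\bar\rho\ge\mathbf E\big[K+\psi(X)-b_{h_j}'X+F(b_{h_j})\big].\tag{EC.9}$$

Closed periods, and prices farther than a fixed $\eta$ from $p^*$, contribute $O_\eta(\varepsilon K_k)$ to $X_k$. At all other prices, $g\ge(1-\kappa\eta)|p-p^*|_H^2/2$. The Cauchy–Schwarz inequality thus gives
$$K^\circ\ge\frac{|X^\circ|_H^2}{2(1-\sigma)},\qquad K-K^\circ\ge\frac{|X-X^\circ|_H^2}{2\sigma}.$$
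It follows that $K^\circ+\psi_\sigma(X^\circ)\le K+\psi(X)$. Both $X$ and $Y_\sigma(X^\circ)$ lie within $\kappa\sqrt{\sigma(K+\psi(X))}$ of $X^\circ$. By (EC.9),
$$\mathbf EL_j(1-\sigma,K^\circ,X^\circ)\le\bar\rho+O(\sqrt\sigma),$$
and the integrand on the left is nonnegative.

If $K_k<M$, then $\tau=\lceil(1-\sigma)k\rceil$. In all cases, $L_j$ at time $\tau$ is $O(M/\sigma)$. So (EC.8) gives
$$\mathcal V\le\bar\rho+O(\sqrt\sigma)+O(M/\sigma)\,\mathbb P(K\ge M).$$
The last term vanishes as $M\to\infty$, because $\mathbf EK<\infty$. Finally let $\sigma\to0$. □

## EC.3. Proofs of Lemmas 2 and 3

Write $O_m(a)$ for a random variable whose $L^r$ norm is $O(a)$ for every $r<\infty$, uniformly in $\vartheta$.

**Proof of Lemma 2.** An average of $N$ demands at a fixed price differs from its mean by $O_m(N^{-1/2})$. By A2, $\tilde\theta-\vartheta=O_m(\varepsilon)$. Comparing the criterion in Step b at $\hat\theta$ and at $\vartheta$ gives
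$$\hat\theta-\vartheta=O_m(\varepsilon),\qquad\lambda(\tilde p;\hat\theta)-\lambda(\tilde p;\vartheta)=O_m(\varepsilon^2).$$
Replacing $\tilde p$ by $p^*(\hat\theta)$ changes the second difference by at most $\kappa|\hat\theta-\vartheta||\hat\theta-\tilde\theta|$. Hence $\zeta=O_m(1)$.

In Step c, $y-x^*(\hat\theta)=O_m(\varepsilon)$. By (EC.2) and (EC.3), the correction price has demand $y+O_m(\varepsilon^2)$. So $S_k-kx^*(\hat\theta)=O_m(\sqrt k)$, which bounds the penalty. By (EC.1), $\sum_tg(p_t;\vartheta)=O_m(\sqrt k)$.

Finally, $x^*(\hat\theta)$ maximizes $z(\hat\theta)'x$ over $Ax\le C$. Therefore
$$z(\vartheta)'(x^*(\vartheta)-x^*(\hat\theta))\le(z(\vartheta)-z(\hat\theta))'(x^*(\vartheta)-x^*(\hat\theta))=O_m(\varepsilon^2).$$
Substituting these bounds in (2) proves the lemma. □

**Proof of Lemma 3.** Put $T=K+\psi(X)$ and $M=R^8$. We have $|b_h'X|\le\kappa R\sqrt T$ and $0\le F(b_h)\le\kappa R^2$, so $T\le2L+\kappa R^2$. Take a finite net of $E$, and a strategy with risk at most $c^*+1/R$ on the net.

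Call $K+\psi_{1-t}(X)$ the *committed cost* of a state, with $\psi_0=\psi$. By Jensen's inequality, it is the least final $T$ that can be reached from that state. It starts at zero, and its value after a step is known before the step is taken. Modify the strategy as follows: if the next step would raise the committed cost above $M$, finish instead, as in Section EC.2. The new strategy always has $T\le M$.

When the modification acts, the original strategy has $T>M$. On the net, this has probability at most $\kappa R^2/M$. On that event, the original loss is at least $M-\kappa R\sqrt M+F(b_h)$, and the new loss is at most $M+\kappa R\sqrt M+F(b_h)$. So the risk rises by at most $\kappa R^3/\sqrt M=\kappa/R$.

For two pairs in $E$, the Kullback–Leibler divergence between the laws of the observations is at most
$$\kappa(1+\mathbf EK)\big(|h-\tilde h|^2+|w-\tilde w|^2\big).\tag{EC.10}$$
This follows by adding the Gaussian divergences of the steps, and using $G(p^*)(h-\tilde h)=0$ with (EC.1). By Pinsker's inequality, the risks of all strategies with $T\le M$ are uniformly equicontinuous on $E$. A sufficiently fine net completes the proof. □

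## EC.4. Proof of Lemma 4

The strategy has finitely many paths. Below, implied constants and $o(1)$ terms may depend on the strategy and on the sequence of centers, but not on $\vartheta$.

When the last sale is chosen, the final $X$ is known. Set $\hat x=\hat x(X)$ as in (EC.6). Change $u$ in that sale so that $x^*+\varepsilon J\sum\Delta u=\hat x$, with $x^*$ and $J$ taken at the center. By (EC.6), the change is $o(1)$.

During a sale, the mean demand is $x^*+\varepsilon Ju+O(\zeta\varepsilon^2)$. Experiments occupy $O(\sqrt k)$ periods. So when the correction starts, $N'=N+O(\sqrt k)$ periods remain, and the sales so far are $(k-N')\hat x+O_m(\zeta\sqrt k)$. Hence $y-x^*=O_m(\zeta\varepsilon)$.

By (EC.2) and (EC.3), the correction price is $p^*+O_m(\zeta\varepsilon)$ and has demand $y+O_m(\zeta^2\varepsilon^2)$. Thus
$$S_k-k\hat x=O_m(\zeta^2k^{3/8}).$$
It follows that $K_k$, $X_k$ and $\Psi_k$ differ in mean by $o(1)\zeta^2$ from the values $K$, $X$ and $\psi(X)$ of the path taken. The penalty is $o(\sqrt k)\zeta^2$. By (EC.5),
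$$\tilde\rho/\sqrt k=F_k+\mathbf E[K+\psi(X)-b_h'X]+o(1)\zeta^4.$$
Since $F_k\le\kappa\zeta^4$ and $|X|\le\kappa\sqrt M$, part (i) follows.

For part (ii), (EC.3) shows that each reported observation has mean and covariance converging to those in Section 3.1. The added uniform vector gives it a density. By the multinomial local limit theorem and Scheffé's lemma, its law converges in total variation to the normal law. Hence the probability of each path converges. Part (ii) now follows from (EC.7). □

## EC.5. Proof of Theorem 1

**Step 1: lower bound.** In any tangent problem, we may replace $\varepsilon_\nu$ by $\lfloor\varepsilon_\nu^{-4}\rfloor^{-1/4}$ without changing the limits. Lemma 1 gives $\limsup_k\rho^*(k)/\sqrt k\ge c^*$.

**Step 2: upper bound.** Fix a large $R$, and choose a multiplier for each center $\theta$. Let $E_k(\theta)$ be the set of local coordinates, with $|h|+|w|\le R$, of parameters in $\Theta$. The data
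$$\big(\theta,\ s(\theta)/\varepsilon,\ \mu/\varepsilon,\ E_k(\theta)\big)$$
lie in a compact metric space, where sets carry the Hausdorff metric. Let $\mathcal T$ be the compact set of their limit points as $k\to\infty$ and $\theta$ varies.

Each point of $\mathcal T$ consists of a base and a set $E$ to which Lemma 3 applies. Assign to it the strategy from that lemma. For all large $k$ and all centers whose data are close enough to this point, Stage 2 satisfies
$$\tilde\rho/\sqrt k\le c^*+\kappa/R+\kappa R^8\zeta^4\,\mathbf 1\{\zeta>R\}\qquad\text{for every }\vartheta\in\Theta.\tag{EC.11}$$
Otherwise there would be a violating sequence whose data converge to that point. If $\zeta>R$ infinitely often, this contradicts Lemma 4(i). If not, the local coordinates have a limit point in $E$, which contradicts Lemma 4(ii).

Finitely many of these neighborhoods cover $\mathcal T$. For large $k$, they contain the data of every center. This defines the list and the selection in Stage 2a.

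Now combine the stages. By Lemma 2, the moments of $\zeta$ at the scale $k_2^{-1/4}$ are bounded by constants that depend on $\eta$. The last term of (EC.11) is at most $\kappa\zeta^{13}/R$. Therefore
$$\limsup_k\sup_\theta\rho^{TC}(k;\theta)/\sqrt k\le\kappa\sqrt\eta+c^*+O_\eta(1/R).$$
Let $R\to\infty$ and then $\eta\to0$.

**Step 3: existence of the limit.** Assume A4. We use the curve selection lemma for the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller 1996). It applies to any set defined by a first-order formula in polynomials and analytic functions restricted to compact boxes. It states that every point in the closure of such a set is the limit of a continuous curve in the set.

Fix a tangent problem. Consider all tuples
$$\Big(\varepsilon,\ \theta,\ \Big(\tfrac{s_i}{\varepsilon+s_i}\Big)_i,\ \Big(\tfrac{\mu_i}{\varepsilon+\mu_i}\Big)_i,\ (h_j,w_j)_j\Big),$$
where $0<\varepsilon\le1$, $\theta\in\Theta$, $\mu$ is a multiplier for $\theta$, and each $(h_j,w_j)$ is given by (3) for some parameter in $\Theta$. This set is definable, because $p^*$ and the multipliers are characterized by feasibility, complementarity and maximization of the margin.

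The tangent problem corresponds to a point of the closure with $\varepsilon=0$. Along a curve tending to that point, $\varepsilon$ takes every sufficiently small positive value. So the tangent problem is generated along the full sequence $\varepsilon=k^{-1/4}$. Lemma 1 now gives $\liminf_k\rho^*(k)/\sqrt k\ge c^*$. □

## EC.6. Proof of Theorem 2

Call a strategy *committing* if it consists of experiments followed by a single sale. We show that every tangent problem has committing strategies whose largest risk is at most $c^*$ plus an arbitrarily small amount.

This suffices. The truncation in Lemma 3 preserves commitment, so Section EC.5 can use only committing strategies. TC then posts one price from period $\eta k+O(\sqrt k)$ until period $k-O(k^{3/4})$. A diagonal choice of $\eta\to0$ and $R\to\infty$ gives the theorem.

**Step 1: enlarge the hypotheses.** Fix a tangent problem and a large $R\ge\max_j|h_j|$. Let $\Theta$ contain the ball of radius $r_0$ around $\theta^\circ$. For $a>0$ and $|e|\le r_0$, the parameters
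$$\vartheta_{\nu,j}+a\varepsilon_\nu^2(\theta^\circ+e-\vartheta_{\nu,j})$$
eventually lie in $\Theta$, by convexity. They generate the hypothesis $(h_j,\ w_j+w^\circ+aG(p^*)e)$, where $w^\circ=aG(p^*)(\theta^\circ-\theta_0)$. The matrix $G(p^*)$ is onto. So for any $R_1$, a large $a$ generates all pairs $(h_j,w)$ with $|w-w^\circ|\le R_1$.

Apply Lemma 3 to this set. The resulting strategy has loss at most $\kappa R^8$ at $(h_j,w)$, for every $w$. As in the Hunt–Stein argument, we now average over a diffuse prior. Let $t_0=R^{-9}$, $\Sigma_0=\Sigma(p^*)$ and $w\sim N(w^\circ,\Sigma_0/t_0)$. Choose $R_1$ so that $\mathbb P(|w-w^\circ|>R_1)\le R^{-9}$. For every $j$, the risk averaged over $w$ is then at most $c^*+\kappa/R$.

**Step 2: simulate the sales.** At any point of this strategy, let $\tilde t$ be $t_0$ plus the time elapsed. Let $O$ be $t_0w^\circ$ plus the sum of the observations from past sales. Given $h$ and the past,
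$$w\sim N\big((O-B_hX)/\tilde t,\ \Sigma_0/\tilde t\big).$$
For the next sale $(u,\Delta)$, put $e=u-X/\tilde t$ and $\tilde\Delta=\Delta\tilde t/(\tilde t+\Delta)$. Its observation has the conditional law of
$$\Delta O/\tilde t+(\Delta/\tilde\Delta)U,\qquad U\sim N(\tilde\Delta B_he,\ \tilde\Delta\Sigma_0).$$

If $e=0$, generate $U$ at no cost. Otherwise, run the experiment $(p^*+\sigma e,\ \tilde\Delta/\sigma^2)$ and multiply its observation by $\sigma$. As $\sigma\to0$, the result converges to $U$ in total variation, because $G(p^*)h=0$. The cost converges to $\frac12\tilde\Delta|e|_H^2$.

We can thus run the whole strategy without using any time, and then make the single sale $(X,1)$. The identity
$$\tilde\Delta|e|_H^2=\Delta|u|_H^2+\frac{|X|_H^2}{\tilde t}-\frac{|X+\Delta u|_H^2}{\tilde t+\Delta}$$
telescopes. In the limit $\sigma\to0$, the new total cost is therefore
$$K+\tfrac12|X|_H^2\,\frac{t_0}{1+t_0}\le K+\frac1R.$$
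The final $X$ is unchanged, and there are finitely many paths. So for small $\sigma$, this committing strategy has risk at most $c^*+\kappa/R$ under each hypothesis. Let $R\to\infty$. □

## EC.7. Proofs of Theorems 3 and 4

Both models belong to the following family, with $\gamma=1/n$:
$$\lambda_1=\gamma\Big(1-\frac{p_1}2+\sum_{i\le q}\theta_i(1-p_i)\Big),\qquad\lambda_j=\gamma\Big(1-\frac{p_j}2+aQ_j(\theta)\Big)\quad(2\le j\le n).$$
Model (5) is the case $n=q=1$.

For Theorem 4, take $n=2q$. Let $Q_2,\dots,Q_n$ be the $2q-1$ coefficients of the polynomial $(\sum_i\theta_ix^{i-1})^2$. A product of nonzero polynomials is nonzero, so compactness gives
$$|\theta-\vartheta|\,|\theta+\vartheta|\le\kappa|Q(\theta)-Q(\vartheta)|.\tag{EC.12}$$
The constant $a>0$ is chosen below. Then $\Theta$ is a ball around 0, small enough for A1–A4 to hold.

Write $\bar h=(h,0)\in\mathbb R^n$ for $h\in\mathbb R^q$. In both models, $p^*(\theta)=\mathbf 1-\bar\theta+O(|\theta|^2)$, $H(0)=\gamma I$ and $\psi\equiv0$.

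**Step 1: the tangent problems.** Suppose first that $|\theta_\nu|/\varepsilon_\nu$ is unbounded. Then the boundedness of $w$ forces every $h_j=0$, and the value is zero. For (5) this follows from $1-p^*(\theta)=\theta/(1+2\theta)$. For the second model it follows from (EC.12).

Otherwise, we may assume that $\theta_\nu/\varepsilon_\nu\to v$. Replace $h$ by $h+v$ and $u$ by $u-\bar v$. This changes the observations only by known amounts, and gives a problem centered at 0:

- a sale $(u,\Delta)$ contributes $\frac\gamma2\Delta|u+\bar h|^2$ to the loss;
- its drift is $-\gamma\bar h'u$ for product 1, and $\gamma aQ_j(h)$ for product $j\ge2$;
- an experiment $(p,\Delta)$ costs $\frac\gamma2\Delta|p-\mathbf 1|^2$, and has drift $\gamma\bar h'(\mathbf 1-p)$ for product 1 only.

Every finite set of hypotheses $h\in\mathbb R^q$ occurs.

**Step 2: committing controls.** Let $I(p;\theta)$ be the Fisher information of one period. Then
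$$\operatorname{tr}I(p;0)\le\gamma^2|p-\mathbf 1|^2\Big(\frac1{\lambda_1}+\frac1{1-\sum_j\lambda_j}\Big)\le\beta_0\,g(p;0),$$
with $\beta_0=128/15$ in model (5) and $\beta_0=8$ in the second model. For any $\eta>0$ and small $\theta$, smoothness gives
$$\operatorname{tr}I(p;\theta)\le(1+\eta)\beta_0\,g(p;\theta)+O_\eta(|\theta|^2).$$

Give $\theta$ a smooth prior supported in $|\theta|\le R\varepsilon$, with Fisher information $O(\sqrt k/R^2)$. Let $U=\mathbf E\sum_{t\le n_k}g(p_t;\theta)$. Define $\hat\theta_i=1-\hat p_i$, where $\hat p$ is the committed price, and set $\hat\theta=0$ if $\hat p=p^\infty$.

The van Trees inequality (Gill and Levit 1995) bounds $\mathbf E|\hat\theta-\theta|^2$ below by $q^2$ divided by the expected trace of the data information plus the trace of the prior information. Since $n_k\varepsilon^2=o(\sqrt k)$, (2) shows that the Bayes regret is at least
$$U+\frac{(1-\eta)(k-2n_k)\,\gamma q^2/2}{(1+\eta)\beta_0U+O(\sqrt k/R^2)+o(\sqrt k)}-o(\sqrt k).$$
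Minimize over $U$. Then let $k\to\infty$, $R\to\infty$ and $\eta\to0$, to get
$$\liminf_k\sup_\theta\rho^\pi(k;\theta)/\sqrt k\ge q\sqrt{2\gamma/\beta_0}.\tag{EC.13}$$
This equals $\sqrt{15}/8$ in model (5), and $n\sqrt\gamma/4$ in the second model.

**Step 3: the upper bound in Theorem 3.** Replace $(u,h)$ by $(u,-h)/\sqrt2$ and multiply the loss by 4. This gives the problem described in Section 4.2. A sale yields information $\Delta u^2$. An experiment yields at most $\beta=16/15$ units of information per unit of cost, with equality at $p=3/4$.

The following strategy keeps $u$ away from zero, in the spirit of den Boer and Zwart (2014), and also shrinks its estimate. Let $\sigma=4/9$ and
$$e(x)=\operatorname{sign}(x)\max(|x|-\sigma,\,1).$$
Let $\varphi$ be the standard normal density. For $Z\sim N(b,1)$, Gaussian integration by parts (Stein 1981) gives
$$\mathbf E(e(Z)-b)^2=1+\sigma^2+4\varphi(b)-\int_{|x|<1+\sigma}\big[2+\sigma^2-(1-|x|)^2\big]\varphi(x-b)\,dx.$$
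The bracket is positive, and $\varphi(x-b)+\varphi(x+b)\ge2\varphi(b)\exp(-x^2/2)$. So the integral is at least $2\varphi(b)$ times
$$2+\sigma^2\int_0^{1+\sigma}\exp(-x^2/2)\,dx-(1-\sigma)\exp\big(-(1+\sigma)^2/2\big).$$
The middle term exceeds $0.197$, and the term subtracted is below $0.196$. Hence $\mathbf E(e(Z)-b)^2\le97/81$ for every $b$.

Fix a small $t_0>0$ and put $V_t=\sqrt{2(t+t_0)}$. Buy information $V_0$ at the start. On a time grid of mesh $\Delta$, maintain an estimate $\hat h_t\sim N(h,1/V_t)$, and sell at
$$u=e(\sqrt{V_t}\,\hat h_t)/\sqrt{V_t}.$$
This sale yields information $\Delta u^2\ge\Delta/V_t\ge V_{t+\Delta}-V_t$. Add independent noise to reduce it to exactly $V_{t+\Delta}-V_t$. The precision-weighted update then has the law required of $\hat h_{t+\Delta}$.

The risk is at most $V_0+\frac{97}{81}\sum\Delta/V_t$. This tends to $97\sqrt2/81$ as $\Delta\to0$ and then $t_0\to0$. For finitely many hypotheses, we may round $u$ to a finite menu while keeping $u^2\ge1/V_t$. Rounding leaves the law of $\hat h_t$ unchanged, and changes the risks arbitrarily little. Thus $4c^*\le97\sqrt2/81$.

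**Step 4: the lower bound in Theorem 3.** Give $h$ the prior $N(0,v)$, with $v=\frac32\beta^{-1/2}$. The strategy of Lemma 3 for $|h|\le R$ has loss at most $\kappa(R^8+h^2)$ for every $h$. Letting $R\to\infty$ shows that the optimal Bayes risk is at most $4c^*$.

Take any strategy. Let $u_t$ be the sale in force at time $t$, and let $\bar K(t)$ be the expected cost incurred by then. The information available when $u_t$ is chosen has mean at most $\beta\bar K(t)$. By Gaussian updating and Jensen's inequality, the posterior mean of $h$ at that point has second moment at most $\ell(\bar K(t))$, where
$$\ell(K)=v-(v^{-1}+\beta K)^{-1}.$$
The function $\ell$ is increasing, and $d\bar K(t)\ge\mathbf Eu_t^2\,dt$. The Cauchy–Schwarz inequality gives
$$\mathbf E\int_0^1hu_t\,dt\le\Big(\int_0^1\mathbf Eu_t^2\,\ell(\bar K(t))\,dt\Big)^{1/2}\le\Big(\int_0^{\bar K(1)}\ell(K)\,dK\Big)^{1/2}.$$
The Bayes risk is $v+\bar K(1)-2\,\mathbf E\int_0^1hu_t\,dt$. With $x=\beta v\bar K(1)$, it is therefore at least
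$$\beta^{-1/2}\Big[\tfrac32+\tfrac23x-2\sqrt{x-\log(1+x)}\Big]\ge0.92\,\beta^{-1/2}.$$
The last inequality says that $(0.29+x/3)^2-x+\log(1+x)\ge0$ for $x\ge0$. This function is positive at 0 and tends to infinity. Its only interior local minimum is at $x\approx2.242$, where its value is about $0.010$.

Thus $c^*\ge0.23\sqrt{15/16}>0.22$. Together with Step 3 and (EC.13), this proves Theorem 3.

**Step 5: proof of Theorem 4.** Fix finitely many hypotheses and a small $\eta>0$. In the following strategy, the constants do not depend on $a$ or on the hypotheses.

1. Spend $\eta$ on experiments in the first $q$ coordinate directions. This gives an estimate $\tilde h$ with $\mathbf E|\tilde h-h|^2\le\kappa/\eta$.

2. Sell at $u=-(\tilde h,0)$ for time $\eta^2$, at an expected loss of at most $\kappa\eta$. Products $2,\dots,n$ reveal $Q(h)$ with mean error at most $\kappa/(a\eta)$. Let $\hat h$ be the hypothesis that fits this observation best. By (EC.12), $\mathbf E\min_\pm|h\pm\hat h|^2\le\kappa/(a\eta)$.

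3. Let $v$ be a unit vector with $\hat h\in\mathbb Rv$. Run the experiment $(\mathbf 1-\bar v/4,\ \Delta)$, at cost $\Delta\gamma/32$. Since $\lambda_1\le5\gamma/8$, this gives an unbiased estimate $b$ of $v'h$ with variance at most $10/(\Delta\gamma)$.

4. Sell at $u=-b\bar v$ for the remaining time. The expected loss is at most $5/\Delta+\kappa/(a\eta)$.

The observations used do not depend on the values of $u$. Rounding these values to a finite menu therefore has an arbitrarily small effect. Optimizing $\Delta$ gives
$$c^*\le\sqrt{5\gamma/8}+\kappa\eta+\kappa/(a\eta).$$
Choose $\eta$ and then $a$ so that $c^*\le\sqrt\gamma$. Now (EC.13) gives the factor $n/4$.

It remains to show that $c^*>0$. Take two distinct hypotheses. By Jensen's inequality, $L\ge\frac\gamma2|X+\bar h|^2$. If their tangent problem had value zero, $X$ would distinguish them with error probabilities tending to zero. Meanwhile $\mathbf EK\le2\,\mathbf EL+\kappa|h|^2$ would stay bounded, and so would the divergence in (EC.10). This is impossible, so $c^*>0$. □
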